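# Diversity Capacity: Limits of Transferability Reduction via Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity training tries to build, from one training set, many classifiers between which adversarial examples do not transfer. *How many such classifiers can there be, and when do they add up to a robust ensemble?* We study tasks drawn from a prior, with an attacker who sees models $1,\dots,j-1$ and attacks the unseen model $j$. Our answers hold for every training algorithm. They involve the mutual information $I$ between the training set and one test example.

First, any $N$ models with average transfer error $\bar e$ can be aggregated, not necessarily efficiently, into a randomized classifier with whitebox error at most $\bar e+\sqrt{I/(2N)}$. The underlying inequality is sharp for every $N$.

Second, suppose that labels are balanced and each class is standard Gaussian after averaging over the prior. Then one polynomial-time attack, using only label queries to the surrogates, drives average accuracy to chance once $N\gg 1+I$ and the $\ell_2$ budget is much larger than $\sqrt{1+I}$.

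Third, in a high-dimensional limit of the Gaussian model of Schmidt et al., we determine exactly which transfer accuracies are achievable, for every $N$ and every fixed $\ell_2$ budget. When the budget rules out whitebox robustness, no algorithm beats training linear models on disjoint parts of the data. In that regime, arbitrarily many models can still have *pairwise* transfer error exponentially small in $I$, although no ensemble of them is robust.

## 1 Introduction

An adversarial example computed for one classifier often fools another [3]. Many defenses respond by training several deliberately different models on the same data. The models are then combined into an ensemble [1, 4, 5, 6], or deployed in turn as earlier versions leak [7, 8].

Yang et al. [1] gave this approach a theoretical basis. They bounded the transferability between two smooth models by the similarity of their gradients, and designed the TRS regularizer to make base models smooth with orthogonal gradients. Such bounds take the trained models as given. *How many accurate, non-transferable models can be learned from a finite sample? Could another form of diversity do better than orthogonal gradients? Does low transferability imply a robust ensemble?*

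We approach these questions by counting information. Suppose that no robust classifier can be learned from the training set. An attacker can then neutralize everything that the surrogates know about the test example, so a new model survives only if it knows something they do not. All this knowledge comes from the same training set, and it eventually runs out.

**Contributions.** We make no assumption on the architecture, smoothness or training of the models. All probabilities include the draw of the task from its prior.

1. For every task and perturbation set, low transferability along a sequence of $N\gg I$ models yields a whitebox-robust ensemble. On some tasks, about $I/\log 2$ almost perfectly non-transferable models yield none (Theorem 1).
2. We give an efficient attack for balanced tasks whose class distributions, given the training set, have bounded relative entropy to a Gaussian. It needs no data, no knowledge of the training algorithm and no query to the target (Theorem 2).
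3. In a high-dimensional limit of the Gaussian model [9], we find the exact optimal trade-off, with an efficient attack and an efficient defense that match. For large budgets, accuracies $p_1,\dots,p_N\ge 1/2$ are achievable if and only if $\sum_j\Phi^{-1}(p_j)^2\le 2\lim I$ (Theorem 3).
4. In the same large-budget regime, with unlimited models of which $k\ll I$ are leaked, the optimal transfer error is $\exp(-\Theta(I/k))$ (Theorem 4).

### Related Work

Gradient-based conditions for low transferability and for certified ensemble robustness appear in [1, 2]. Transfer between particular model families is analyzed in [11, 12]. Fawzi et al. [13] show that two accurate classifiers on concentrated data share adversarial examples, but their perturbation may depend on both models. Głuch and Urbanke [14] use the entropy of a learned boundary to lower bound the number of queries needed to attack it.

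Our threat model is the compound transfer attack of Ding et al. [7], who build on Shan et al. [8] and analyze one defense for planar linear SVMs. Training on separate data is evaluated empirically in [15]. Schmidt et al. [9] prove the whitebox lower bound in the Gaussian model, and Feldman et al. [27] bound how much a single accurate model must memorize in a related model. We know of no earlier limit on the number of non-transferable models that covers all training algorithms.

Several tools are borrowed.

- The term *predictive information* is from [10]. The proof of Theorem 1 is a short chain-rule argument in the spirit of [18, 19].
- Theorem 2 combines Föllmer's drift [20, 21] with a boosting potential, as in [22]. Computational concentration of measure [16, 17] also moves points efficiently, but it queries the set being attacked.
- Theorem 3 uses the gradient bound from randomized smoothing [23] and Haugazeau's projection scheme [24].
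- The defense in Theorem 4 is modeled on superimposed codes [25].

## 2 Transferability and Predictive Information

**Notations.** A *task* consists of a prior on a parameter $\theta$ and distributions $\mathcal D_\theta$ on $\mathcal X\times\mathcal Y$, with $|\mathcal Y|=C$. Given $\theta$, the $n$ training examples $S$ and the test example $Z=(x,y)$ are independent draws from $\mathcal D_\theta$. A *training algorithm* maps $S$ and private randomness to classifiers $F_1,\dots,F_N:\mathcal X\to\mathcal Y$. The attacker may replace $x$ by any point of a set $\mathcal U(x)\ni x$. All spaces, including the space of model descriptions, are standard Borel, and $\mathcal U$ and model evaluation are Borel.

We write $|\cdot|$ for the Euclidean norm, $\gamma=\mathcal N(0,\mathrm{Id})$, and $\Phi,\varphi$ for the standard normal distribution function and density. The letter $z$ always denotes a standard Gaussian vector. Logarithms are natural, and $\mathrm{kl}(p\|q)$ is the relative entropy between Bernoulli laws.

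### 2.1 Definition of Transfer Error

*What does it mean for a whole family of models to be non-transferable?*

**Definition 1 (Transfer Error).** A *transfer attack* on $F_j$ chooses $x'\in\mathcal U(x)$ from $Z$, $\theta$, the surrogates $F_{<j}=(F_1,\dots,F_{j-1})$ and its own randomness. It may depend on the task and the training algorithm. The *transfer error* $e_j$ is the supremum of $\Pr(F_j(x')\ne y)$ over such attacks. The *transfer accuracy* is $a_j=1-e_j$. A bar denotes the average over $j$.

Our defenses withstand this informed attacker. None of our attacks reads $\theta$.

**Definition 2 (Whitebox Error).** Let a randomized classifier output label $y$ at $x'$ with probability $p_y(x')$. Its *whitebox error* is $\mathbb E\sup_{x'\in\mathcal U(x)}(1-p_y(x'))$.

**Definition 3 (Predictive Information).** $I=I(Z;S)$.

The quantity $I$ can be far smaller than the dimension or the sample size. In Section 4 it stays bounded while both tend to infinity.

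### 2.2 Lower Bound of Transfer Error

*How should non-transferable models be combined?* Let $\nu_j$ be the conditional law of $F_j$ given $F_{<j}$. On each input, the *predictive ensemble* picks $j$ uniformly, draws a fresh model from $\nu_j$, and returns that model's prediction. It depends on the training set only through the base models.

**Theorem 1 (Low Transferability Implies Robustness).**

**(a)** *For every task, perturbation set and training algorithm, the whitebox error $R$ of the predictive ensemble satisfies*
$$R\le\bar e\qquad\text{or}\qquad N\cdot\mathrm{kl}(\bar e\,\|\,R)\le I .$$
*In particular, $R\le\bar e+\sqrt{I/(2N)}$ and $R\le 2\bar e+2I/N$.*

**(b)** *For every $N$ and $\alpha\in[0,1/2]$ there is a sequence of binary tasks, perturbation sets and training algorithms with $I\to N\,\mathrm{kl}(\alpha\|\tfrac12)$ and all $e_j\le\alpha+o(1)$. On these tasks, every classifier computed from $S$ has whitebox error at least $\tfrac12-o(1)$.*

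The proof is in Appendix A. It shows that a model which resists the best attack on its own forecast $\nu_j$ must carry new information about $Z$.

**Implications.** Let $R^*$ be the smallest whitebox error attainable from $S$. Then
$$\bar e\ \ge\ R^*-\sqrt{I/(2N)}.$$
So when adversarial examples are statistically unavoidable, they transfer once there are many more than $I$ surrogates.

Read in the other direction, the theorem supports the program of [1]: suppressing transfer along a long enough sequence does produce robustness. The most likely label of the predictive ensemble is a deterministic classifier with whitebox error at most $2R$. By part (b), the constant in front of $I$ in the relative entropy inequality cannot be improved.

## 3 An Efficient Attack on Transferability-Reduced Models

The attack behind Theorem 1 needs a posterior over models. We now replace it by an explicit algorithm. Let $\mathcal X=\mathbb R^d$, and let $\mathcal U(x)$ be the $\ell_2$ ball of radius $\epsilon$ around $x$.

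**Assumption G.** The label $y$ is uniform and independent of $S$. For a known $D\ge1$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x\mid y,S)\,\big\|\,\gamma\big)\le D .$$

If $\mathrm{law}(x\mid y)=\gamma$ after averaging over the prior, then the left side equals $I$. The assumption limits only what can be learned from $S$. The true classes of $\mathcal D_\theta$ may be non-Gaussian and very far apart.

### 3.1 Attack Algorithm

Set
$$\lambda=\sqrt{8D/N},\qquad H=\tfrac12\epsilon\sqrt D,\qquad \omega=\frac{\lambda}{H+\lambda},\qquad \kappa=\frac1{64d},\qquad t_*=1-\kappa .$$
Fix a grid of mesh $h$ on $[0,t_*]$ and a sample size $Q$. Define the smoothed surrogates
$$G_i(t,w)=\mathbb E_z\exp\big(\lambda\,\mathbb 1[F_i(w+\sqrt{1-t}\,z)=y]\big).$$

To attack $F_j$ on input $(x,y)$, proceed as follows.

1. Sample a Brownian bridge $(X_t)_{t\in[0,1]}$ from $0$ to $x$. Set $U^1=0$, and write $W^i_t=X_t-\int_0^tU^i_s\,ds$.
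2. For $i=1,\dots,j-1$, estimate $\nabla\log G_i(t,W^i_t)$ at each grid time $t$ by
$$\hat g^i_t=\frac{\sum_{l\le Q}b_l z_l}{\sqrt{1-t}\,\sum_{l\le Q}b_l},\qquad b_l=\exp\big(\lambda\,\mathbb 1[F_i(W^i_t+\sqrt{1-t}\,z_l)=y]\big),$$
with fresh $z_l$. Hold this value until the next grid time, and set $U^{i+1}=(1-\omega)(U^i+\hat g^i)$.
3. Let $\tilde x_j=W^j_{t_*}+\sqrt\kappa\,z$, with a fresh $z$. Output $x'_j=\tilde x_j$ if $|\tilde x_j-x|\le\epsilon$, and $x'_j=x$ otherwise.

Only the grid values of the paths are needed. We count real arithmetic and Gaussian sampling at unit cost.

### 3.2 Upper Bound of Transfer Accuracy

**Theorem 2 (One Attack against Every Training Algorithm).** *Suppose Assumption G holds, and let $\zeta>0$. There are choices of $1/h$ and $Q$, polynomial in $d$, $N$ and $1/\zeta$, such that for every training algorithm*
$$\frac1N\sum_{j=1}^N\Pr\big(F_j(x'_j)=y\big)\ \le\ \frac1C+\sqrt{\frac D{2N}}+\frac{6\sqrt D}{\epsilon}+\zeta .$$

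The proof is in Appendix B. Given $S$ and $y$, the path $X$ is a Brownian motion with an unknown drift of bounded energy. Whenever a model survives the attack, its smoothed gradient points toward the part of that drift which $U$ has not yet cancelled.

**Implications.** Neither the number of surrogates nor the budget depends on $d$. The models may be discontinuous or may mask their gradients, since the attack reads only labels.

Suppose the models are exchangeable given $S$. This holds for independent seeds, and for a symmetric objective such as TRS with independent, identically distributed initializations. Running the attack on a uniformly random number of surrogates then gives the same bound for each individual target.

## 4 Exact Evaluation in the Gaussian Model

### 4.1 Setup

Following [9], let $\theta\sim\mathcal N(0,\tau^2\mathrm{Id})$, let $y$ be uniform on $\{\pm1\}$, and let $x=y\theta+z$. Throughout this section,
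$$n\to\infty,\qquad d/n\to\infty,\qquad nd\tau^4=T ,$$
with $T>0$ fixed. Unless stated otherwise, the attacker has a fixed $\ell_2$ budget $\epsilon>0$.

Since $|\theta|^2\approx\sqrt{Td/n}\to\infty$, the classifier $\mathrm{sign}\langle\theta,\cdot\rangle$ has vanishing whitebox error. Thus the perturbations do not change the true class.

Given $S$, we have $\theta\sim\mathcal N(m,s^2\mathrm{Id})$, where $s^2=\tau^2/(1+n\tau^2)$ and $m\sim\mathcal N(0,(\tau^2-s^2)\mathrm{Id})$. As $n\tau^2\to0$,
$$|m|^2\to T\ \text{ in probability},\qquad I=\frac d2\log\frac{1+\tau^2}{1+s^2}\to\frac T2 .$$

Given $S$, the point $x-ym$ is independent of $y$. So for $\epsilon\ge\sqrt T$, every classifier computed from $S$ has whitebox error at least $\frac12-o(1)$, as in [9]. (Shortening $m$ to length $\epsilon$ costs $o(1)$ in total variation.)

### 4.2 The Optimal Trade-off

Fix $N$. Call $p\in[0,1]^N$ *achievable* if some sequence of training algorithms has $\liminf a_j\ge p_j$ for all $j$. Let $\mathcal C(T,\epsilon)$ be the set of $c\in[0,\infty)^N$ for which there are $0=\rho_0\le\rho_1\le\dots\le\rho_N\le\sqrt T$ with
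$$c_j^2\le\rho_j^2-\rho_{j-1}^2+(\rho_{j-1}-\epsilon)_+^2\qquad(1\le j\le N).\tag{1}$$

**Theorem 3 (Diversity Capacity).** *The following hold in the setting of Section 4.1.*

**(a)** *A vector $p$ is achievable if and only if it is coordinatewise at most some point in the convex hull of*
$$\{(\Phi(c_1),\dots,\Phi(c_N)):c\in\mathcal C(T,\epsilon)\}.$$

**(b)** *If $\epsilon\ge\sqrt T$, this condition is*
$$\sum_{j=1}^N\big(\Phi^{-1}(p_j)\big)_+^2\le T.\tag{2}$$
*It is attained by linear models trained on disjoint parts of $S$, even if each target is attacked from all $N-1$ other models. The region is also (2) for $\ell_\infty$ budgets $\epsilon_\infty$ with $\sqrt{(\log d)/d}\ll\epsilon_\infty\ll\tau$.*

**(c)** *If $\epsilon\ge2\sqrt T$ and the models have average clean error $\bar\eta$, then $\bar e\ge1-\bar\eta-\sqrt{2T/(\pi N)}-o(1)$.*

*For every $\zeta>0$, each of these limits is enforced up to $\zeta+o(1)$ by a polynomial-time attack that does not know the training algorithm. It uses $\mathrm{poly}(N,T,1/\zeta)$ fresh labeled examples and $d\cdot\mathrm{poly}(N,T,1/\zeta)$ label queries to the surrogates.*

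The proof is in Appendix C. Its main step converts an arbitrary classifier that survives the current attack into a linear classifier that survives about equally well. The rest is Euclidean geometry.

**Implications.** In (1), $\rho_{j-1}$ is the length of the signal that has already leaked. Model $j$ combines the leaked signal that the attacker cannot cancel with fresh signal of its own.

For $\epsilon\ge\sqrt T$ and $0<\alpha<1/2$, the largest number of models with transfer accuracy $1-\alpha$ is exactly
$$\big\lfloor T/\Phi^{-1}(1-\alpha)^2\big\rfloor .$$
Asymptotically, this is $n$ divided by the sample size that one model needs for *clean* accuracy $1-\alpha$.

The optimal models are linear and have asymptotically orthogonal gradients. So the two properties promoted in [1] suffice to reach the optimum over all measurable classifiers here. However, no regularizer can improve on splitting the data.

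### 4.3 Few Surrogates among Many Models

Evaluations of diverse ensembles usually report pairwise transferability. Let $e^{(k)}$ be the supremum of the transfer error over all targets and all sets of $k$ other models used as surrogates.

**Theorem 4 (Transfer from $k$ Surrogates).** *In the setting of Section 4.1, fix $k\ge1$ and $\epsilon\ge\sqrt T$. Every sequence of algorithms producing at least $k+1$ models has*
$$\liminf e^{(k)}\ge\Phi\big(-\sqrt{T/(k+1)}\big).$$
*There is an algorithm that produces an unlimited number of models and has*
$$\limsup e^{(k)}\le2^{-\lfloor T/(128k)\rfloor}.$$

The proof is in Appendix D.

**Implications.** For $T\ge128k$, the optimal error is $\exp(-\Theta(T/k))$. Taking $k=1$ gives an arbitrarily large transferability matrix whose off-diagonal entries are exponentially small in $T$, even under optimal attacks. Yet every aggregation of these models has whitebox error at least $\frac12-o(1)$. A small pairwise matrix therefore does not imply ensemble robustness.

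## 5 Conclusion

When robust learning is statistically impossible, the predictive information of the training set limits the number of non-transferable models. Under Assumption G, an efficient attack enforces a limit of this kind. In the Gaussian model we obtained the exact asymptotic trade-off.

Our results average over a prior, and the predictive ensemble need not be efficiently computable. We have not estimated $I$ for natural data, where it may be large.

## Appendix

Appendices A to D prove Theorems 1 to 4, in that order. Appendix D uses results from Appendix C. The others are independent.

## A Proof of the Transfer Error Lower Bound (Theorem 1)

**Proof of (a).** Let
$$R_j=\mathbb E\sup_{x'\in\mathcal U(x)}\nu_j\{F:F(x')\ne y\}.$$
The supremum of an average is at most the average of the suprema, so $R\le\frac1N\sum_jR_j$. Fix $\zeta>0$. By measurable selection [26, Proposition 7.50], some universally measurable map $\mathcal A_j(Z,F_{<j})\in\mathcal U(x)$ comes within $\zeta$ of the supremum defining $R_j$.

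Let $P_j$ be the law of $(Z,F_{<j},F_j)$. Let $\tilde P_j$ be the law obtained by redrawing $F_j$ from $\nu_j$, conditionally independently of $Z$. Then
$$\mathrm{KL}(P_j\|\tilde P_j)=I(Z;F_j\mid F_{<j}).$$
The models are independent of $Z$ given $S$. By the chain rule, these terms therefore sum to $I(Z;F_1,\dots,F_N)\le I$.

The event $E_j=\{F_j(\mathcal A_j)\ne y\}$ has $P_j(E_j)\le e_j$ and $\tilde P_j(E_j)\ge R_j-\zeta$. Data processing and joint convexity give
$$\mathrm{kl}\Big(\frac1N\sum_jP_j(E_j)\ \Big\|\ \frac1N\sum_j\tilde P_j(E_j)\Big)\le\frac IN .$$
If $\bar e<R-\zeta$, monotonicity gives $\mathrm{kl}(\bar e\|R-\zeta)\le I/N$. Now let $\zeta\to0$.

The two consequences follow from $\mathrm{kl}(p\|q)\ge2(q-p)^2$ and, for $p\le q$, from $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)\ge q/2-p$. ∎

**Proof of (b).** Take $N$ copies of a projective plane of prime order $q\to\infty$. Each has $q^2+q+1$ lines with $q+1$ points on each, and two distinct lines meet in one point. Let $\theta$ give an independent uniform sign $\theta_v$ to every point $v$ of every copy.

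An example consists of a uniform label $y\in\{\pm1\}$ and, in each copy, an independent uniform line with the signs $y\theta_v\xi_v$ at its points. The $\xi_v$ are fresh independent signs of mean $\sqrt{1-2\alpha}$. The attacker may erase one sign in each copy. Let $n=1$.

*Information.* Given the labels and lines, the signs of $S$ and $Z$ are dependent only at shared points. Each shared point is a binary symmetric channel with crossover probability $\alpha$, up to a known sign. Hence
$$I=N\Big(1+\frac q{q^2+q+1}\Big)\mathrm{kl}(\alpha\|\tfrac12).$$

*Transfer error.* Model $F_j$ finds the point of copy $j$ where the training and test lines meet. It outputs the product of the two signs there and the training label. If the lines coincide or the sign is erased, it outputs $+1$.

The training line of copy $j$ is independent of $\theta$, $Z$ and the other models. When the lines differ, their intersection is therefore uniform on the test line from the attacker's point of view. Thus $e_j\le\alpha+2/q$.

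*Whitebox error.* With probability at least $1-N/q^2$, the two lines differ in every copy. Erasing the $N$ intersection points then leaves an input that is independent of $y$ given $S$. Every classifier computed from $S$ errs on this input with probability $1/2$. ∎

## B Proof of the Attack Guarantee (Theorem 2)

We use the following known result.

**Lemma 5 (Föllmer [20]; see also [21]).** *Let $x\sim\mu$, where $\mathrm{KL}(\mu\|\gamma)<\infty$, and let $X$ be a Brownian bridge from $0$ to $x$ on $[0,1]$. Then $dX_t=u_t\,dt+dB_t$, where $B$ is a Brownian motion in the filtration of $X$,*
$$u_t=\nabla_w\log\mathbb E_z\tfrac{d\mu}{d\gamma}(w+\sqrt{1-t}\,z)\big|_{w=X_t},\qquad\text{and}\qquad \tfrac12\,\mathbb E\int_0^1|u_t|^2dt=\mathrm{KL}(\mu\|\gamma).$$

**Proof of Theorem 2.** We may assume that the claimed bound is below $1$. Then $D<2N$, $\lambda<4$ and $\epsilon>6\sqrt D$. Put $\Lambda=\log(1+(e^\lambda-1)/C)$. Hoeffding's lemma gives
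$$\Lambda\le\lambda/C+\lambda^2/8,\qquad\text{and hence}\qquad\Lambda+\lambda\zeta\le\lambda.\tag{3}$$

Apply Lemma 5 conditionally, with $\mu=\mathrm{law}(x\mid y,S)$. Add $S$, $y$, the models and all Monte Carlo samples to the filtration at time $0$. Given $(S,y)$, these are independent of $X$, so $B$ remains a Brownian motion. For the analysis, run step 2 for all $i\le N$. Every $U^i$ is adapted.

For adapted processes, define
$$\langle\!\langle v,v'\rangle\!\rangle=\mathbb E\int_0^{t_*}\langle v_t,v'_t\rangle\,dt ,$$
with norm $\|\cdot\|$. Put
$$r^j=u-U^j,\qquad V_j=\tfrac12\|r^j\|^2,\qquad g^j_t=\nabla\log G_j(t,W^j_t),\qquad p_j=\Pr(F_j(\tilde x_j)=y).$$
Then $dW^j_t=r^j_t\,dt+dB_t$ and $V_1=\frac12\|u\|^2\le D$.

*Step 1: a surviving model reduces the residual drift.* The function $G_j$ solves $\partial_tG_j+\frac12\Delta G_j=0$. By Itô's formula,
$$d\log G_j(t,W^j_t)=\langle g^j_t,dW^j_t\rangle-\tfrac12|g^j_t|^2dt .$$
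Since $g^j$ is bounded on $[0,t_*]$, taking expectations gives
$$\mathbb E\log G_j(t_*,W^j_{t_*})-\mathbb E\log G_j(0,0)=\langle\!\langle g^j,r^j\rangle\!\rangle-\tfrac12\|g^j\|^2=V_j-\tfrac12\|r^j-g^j\|^2 .$$

By Jensen's inequality, the first term on the left is at least $\lambda p_j$. The label is uniform and independent of $F_j$, so $\mathbb E\log G_j(0,0)\le\log\mathbb EG_j(0,0)=\Lambda$. Therefore
$$\tfrac12\|r^j-g^j\|^2\le V_j-\lambda p_j+\Lambda.\tag{4}$$

*Step 2: discretization.* For $t\le t_*$, the function $G_j(t,\cdot)$ is a Gaussian smoothing, of variance at least $\kappa$, of a function with values in $[1,e^4]$. Its directional derivatives of order $l\le3$ are thus $O(\kappa^{-l/2})=O(d^{l/2})$. Together with the heat equation, this shows that $\nabla\log G_j$ is bounded by $O(\sqrt d)$, is $O(d)$-Lipschitz in $w$, and is $O(d^{5/2})$-Lipschitz in $t$.

The average of the weights $b_l$ is at least $1$. So at each grid time the Monte Carlo estimate has mean squared error $O(d/(\kappa Q))=O(d^2/Q)$. It follows that $\|\hat g^j\|=O(d)$ and $\|r^j\|=O(Nd)$.

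If $t^-$ is the last grid time not after $t$, then $\mathbb E|W^j_t-W^j_{t^-}|^2\le2hd+2h\|r^j\|^2$. Combining these estimates,
$$\|g^j-\hat g^j\|^2=O(N^2d^5h+d^2/Q).$$
Replacing $g^j$ by $\hat g^j$ changes the left side of (4) by $O(Nd)\,\|g^j-\hat g^j\|$. Since $\lambda\ge N^{-1/2}$, polynomial choices of $1/h$ and $Q$ make this at most $\lambda\zeta$.

*Step 3: summing over models.* We have $r^{j+1}=(1-\omega)(r^j-\hat g^j)+\omega u$. By convexity,
$$V_{j+1}\le(1-\omega)(V_j-\lambda p_j+\Lambda+\lambda\zeta)+\omega D.\tag{5}$$
Use $V_{j+1}\ge0$ and $\omega/(1-\omega)=\lambda/H$ to rearrange this as
$$\lambda p_j\le\Lambda+\lambda\zeta+V_j-V_{j+1}+\lambda D/H .$$
Summing over $j$ and applying (3),
$$\bar p\le\frac1C+\frac\lambda8+\frac D{\lambda N}+\frac DH+\zeta=\frac1C+\sqrt{\frac D{2N}}+\frac{2\sqrt D}\epsilon+\zeta.\tag{6}$$

*Step 4: the budget.* By (3) and (5), $V_{j+1}-D\le(1-\omega)(V_j-D+\lambda)$. Since $(1-\omega)(H+\lambda)=H$, induction gives $V_j\le D+H$. Hence $\|U^j\|\le\sqrt{2D}+\sqrt{2D+2H}$. Now
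$$\tilde x_j-x=-\int_0^{t_*}U^j_t\,dt+\sqrt\kappa\,z-(X_1-X_{t_*}).$$
The last two terms have total $L^2$ norm at most $2\sqrt{\kappa d}+\sqrt{2\kappa D}\le\frac12\sqrt D$. Thus
$$\mathbb E|\tilde x_j-x|^2\le\big(2\sqrt D+\sqrt{2D+2H}\big)^2\le12D+4H .$$
By Markov's inequality and $\epsilon>6\sqrt D$, the budget is exceeded with probability at most $4\sqrt D/\epsilon$. Adding this to (6) proves the theorem. ∎

## C Proof of the Optimal Trade-off (Theorem 3)

Two lemmas are needed. For $F:\mathbb R^d\to\{\pm1\}$, write $\mathrm{acc}(F,r)=\Pr(F(yr+z)=y)$, with $y$ uniform.

**Lemma 6 (Linearization).** *Let $M\ge1$ and $0<\zeta<1/2$. Suppose we have label queries to a measurable $F$ and independent samples from $\mathcal N(r,\mathrm{Id})$, where $r$ is unknown and $|r|\le M$. Using $\mathrm{poly}(M/\zeta)$ samples and $d\cdot\mathrm{poly}(M/\zeta)$ queries, we can compute in polynomial time $g$ and $c\ge0$ with $|g|\le1$ such that, with probability at least $1-\zeta$,*
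$$\langle g,r\rangle\ge c\qquad\text{and}\qquad\mathrm{acc}(F,r)\le\Phi(c)+4\zeta .$$

*Proof.* Put $\ell=\lceil M/\zeta\rceil$, $b=\sqrt{1-1/\ell}$ and $\xi=\zeta^2/M$. Let $J=\varphi\circ\Phi^{-1}$, which is concave on $[0,1]$ and vanishes at the endpoints. Define
$$\psi(w)=\Pr(F(w+bz)=1),\qquad\text{so that}\qquad\nabla\psi(w)=b^{-1}\mathbb E\big[z\,\mathbb 1[F(w+bz)=1]\big].$$
Among sets of a given Gaussian measure, a halfspace maximizes the first moment in a given direction. Hence $|\nabla\psi|\le J(\psi)/b\le1$.

*Candidates.* Draw $t$ uniformly from $[-1,1]$, and let $\bar x$ be the mean of $\ell$ fresh samples. Set
$$w=t\bar x+\sqrt{(1-t^2)/\ell}\;z .$$
Given $t$, this point has law $\mathcal N(tr,\mathrm{Id}/\ell)$. With $\lceil2d/\xi^2\rceil$ queries, form a Monte Carlo estimate $v$ satisfying $\mathbb E|v-\nabla\psi(w)|\le\xi$. The candidate is $\hat g=v/|v|$, or $0$ if $v=0$.

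Let $Y=\langle\hat g,r\rangle_+$. Choose a quantile $c_0\in[0,M]$ with $\Pr(Y>c_0)\le\xi\le\Pr(Y\ge c_0)$.

*The quantile bounds the accuracy.* Let $p(t)=\Pr(F(tr+z)=1)=\mathbb E[\psi(w)\mid t]$. Then $p'(t)=\mathbb E[\langle\nabla\psi(w),r\rangle\mid t]$. Pointwise,
$$\langle\nabla\psi,r\rangle\le|\nabla\psi|\,Y+2M|v-\nabla\psi|\le\frac{c_0}bJ(\psi)+M\,\mathbb 1[Y>c_0]+2M|v-\nabla\psi| .$$
By Jensen's inequality,
$$p'(t)\le\frac{c_0}bJ(p(t))+\beta(t),\qquad\text{where }\beta\ge0\text{ and }\ \frac12\int_{-1}^1\beta\le3M\xi=3\zeta^2 .$$

Let $\tilde p=\zeta+(1-2\zeta)p$. Concavity gives $J(\tilde p)\ge(1-2\zeta)J(p)+2\zeta\varphi(0)$. Therefore
$$(\Phi^{-1}\circ\tilde p)'=\frac{(1-2\zeta)p'}{J(\tilde p)}\le\frac{c_0}b+\frac\beta{2\zeta\varphi(0)} .$$
Also $c_0/b\le c_0(1+1/\ell)\le c_0+\zeta$. Integrating,
$$\Phi^{-1}(\tilde p(1))-\Phi^{-1}(\tilde p(-1))\le2c',\qquad c'=c_0+\zeta+\frac{3\zeta}{2\varphi(0)} .$$
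An interval of length $2c'$ has Gaussian measure at most $2\Phi(c')-1$. Since $\Phi$ is $\varphi(0)$-Lipschitz and $\varphi(0)<0.4$,
$$\mathrm{acc}(F,r)=\frac{1+p(1)-p(-1)}2\le\Phi(c')+\zeta\le\Phi(c_0)+3\zeta .$$

*Selection.* Draw $\lceil\xi^{-1}\log(2/\zeta)\rceil$ independent candidates. With probability at least $1-\zeta/2$, one of them has $Y\ge c_0$. Using $O(\zeta^{-2}\log(M/\zeta))$ new samples, estimate every $\langle\hat g,r\rangle$ to within $\zeta$, with total failure probability at most $\zeta/2$.

Let $\hat c$ be the largest estimate. If $\hat c>\zeta$, return its candidate and $c=\hat c-\zeta$. Otherwise return $(0,0)$. In both cases $\langle g,r\rangle\ge c\ge c_0-2\zeta$, which proves the lemma. ∎

**Lemma 7 (Blocks).** *Fix $\Delta\ge0$. For a block of $n'=\lfloor n\Delta/T\rfloor$ training examples, write*
$$v=\tau^2\sum_{i\in\mathrm{block}}y_ix_i=\tau^2n'\theta+\tau^2\sqrt{n'}\,z_v .$$
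*Then $\langle v,\theta\rangle\to\Delta$, $|v|^2\to\Delta$, and $\langle v,v'\rangle\to0$ for the vector $v'$ of a disjoint block. If $\delta$ is independent of $z_v$ and $|\delta|\le b_d=o(\tau\sqrt d)$, then $\langle v,\delta\rangle\to0$, uniformly over such $\delta$. All limits are in probability.*

*Proof.* We have $\tau\to0$, $|\theta|^2/(\tau^2d)\to1$ and $\tau^4n'd\to\Delta$. The first summand of $v$ has norm $O_P(1/(\tau\sqrt d))=o_P(1)$, and its inner product with $\theta$ tends to $\Delta$. The second summand has squared norm tending to $\Delta$. Its inner product with any independent vector $w$ is $O_P(|w|/\sqrt d)$. All four claims follow. ∎

**Proof of Theorem 3.**

*Step 1: reduction to independent samples.* The attack will use $L$ labeled examples, where $L$ does not depend on $n$ or $d$. Multiply these examples and the test input by their labels.

Given $S$ and the models, the resulting $L+1$ vectors are jointly Gaussian. Each has mean $m$, and in each coordinate their covariance is $\mathrm{Id}+s^2\mathbf 1\mathbf 1^\top$. Put $\sigma^2=1+s^2$. Their relative entropy to independent $\mathcal N(m,\sigma^2\mathrm{Id})$ vectors is
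$$\frac d2\Big[(L+1)\log(1+s^2)-\log\big(1+(L+1)s^2\big)\Big]\le\frac{d(L+1)^2s^4}4\le\frac{(L+1)^2T}{4n}\to0 .$$

At a cost of $o(1)$ in every probability, we may therefore treat them as independent. Rescale space by $1/\sigma$, and keep the names $m$ and $\epsilon$ for the rescaled quantities. The noise now has unit variance, $\epsilon$ has changed by $o(1)$, and $|m|^2\le T+o(1)$ with probability $1-o(1)$.

*Step 2: the attack for (a).* Start from $u_0=0$. Let $\delta_j$ be the projection of $u_{j-1}$ onto the ball of radius $\epsilon$. Attack $F_j$ with $x'=x-y\delta_j$. Its conditional accuracy is then $\mathrm{acc}(F_j,m-\delta_j)$.

When $F_j$ becomes a surrogate, apply Lemma 6 to it with $r=m-\delta_j$ and $M=2\sqrt T+2$. Samples from $\mathcal N(r,\mathrm{Id})$ are obtained by subtracting $\delta_j$ from fresh signed examples. Given the output $(g_j,c_j)$, let $u_j$ be the point of least norm in
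$$K_j=\big\{v:\ \langle v,u_{j-1}\rangle\ge|u_{j-1}|^2,\ \ \langle g_j,v-\delta_j\rangle\ge c_j\big\},$$
or $0$ if this set is empty. Note that $\delta_j$ uses only $F_{<j}$ and the examples.

Suppose the calls to Lemma 6 succeed. We claim that $\langle m,u_j\rangle\ge|u_j|^2$ for all $j$. If this holds for $j-1$, then $|\delta_j|\le|u_{j-1}|\le|m|$, so the lemma applies and $m\in K_j$. The least-norm point of $K_j$ satisfies $\langle v,u_j\rangle\ge|u_j|^2$ for all $v\in K_j$, which proves the claim.

Put $\rho_j=|u_j|$. The claim and the first constraint give $\rho_{j-1}\le\rho_j\le|m|$. Write $\delta_j=t\,u_{j-1}$ with $t\in[0,1]$. The two constraints give
$$c_j^2\le|u_j-\delta_j|^2\le\rho_j^2-2t\rho_{j-1}^2+t^2\rho_{j-1}^2=\rho_j^2-\rho_{j-1}^2+(\rho_{j-1}-\epsilon)_+^2 .$$

This is (1), with $T$ and $\epsilon$ perturbed by $o(1)$. By compactness, $c$ is within $o(1)$ of $\mathcal C(T,\epsilon)$. So with probability at least $1-N\zeta-o(1)$, the conditional accuracies are at most $\Phi(c_j)+4\zeta+o(1)$ for some $c\in\mathcal C(T,\epsilon)$.

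Taking expectations, the accuracies under this attack are dominated by a point of the convex hull in (a), up to $(N+4)\zeta+o(1)$. That hull is compact and $\zeta$ is arbitrary, so the condition in (a) is necessary.

*Step 3: the defense for (a).* Fix $\rho_0,\dots,\rho_N$, and let $c_j^2$ equal the right side of (1). Take disjoint blocks with $\Delta_j=\rho_j^2-\rho_{j-1}^2$, and let $v_j$ be their vectors from Lemma 7. Set
$$F_j=\mathrm{sign}\langle w_j,\cdot\rangle,\qquad w_j=v_j+t_j\sum_{i<j}v_i,\qquad t_j=(1-\epsilon/\rho_{j-1})_+,$$
with $t_j=0$ when $\rho_{j-1}=0$.

The perturbation $\delta$ of any transfer attack on $F_j$ is independent of $z_{v_j}$. By Lemma 7 and the Cauchy–Schwarz inequality, $|w_j|^2\to c_j^2$ and
$$y\langle w_j,x+\delta\rangle\ge\Delta_j+t_j(\rho_{j-1}^2-\epsilon\rho_{j-1})+y\langle w_j,z\rangle-o_P(1)=c_j^2+y\langle w_j,z\rangle-o_P(1),$$
uniformly over attacks. The test noise $z$ is independent of $w_j$, so $\liminf a_j\ge\Phi(c_j)$ when $c_j>0$. When $c_j=0$, use instead a linear model with a secret uniformly random direction. Its accuracy is $1/2$.

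Choosing at random among finitely many such training algorithms gives the convex hull. This proves (a).

*Step 4: proof of (b).* If $\epsilon\ge\sqrt T$, then $\mathcal C(T,\epsilon)=\{c\ge0:|c|^2\le T\}$. This set is convex and $\Phi$ is concave on $[0,\infty)$, so (a) reduces to (2). Here $w_j=v_j$, so Step 3 remains valid when all other models are surrogates.

For $\ell_\infty$ budgets, the same defense works because $|\delta|\le\epsilon_\infty\sqrt d=o(\tau\sqrt d)$. For the attack, note that $m$ lies in the cube $K$ of allowed perturbations with probability $1-o(1)$. Start from $\delta_1=0$, and let $\delta_{j+1}$ be the Euclidean projection of $\delta_j+c_jg_j$ onto $K$. Then
$$|m-\delta_{j+1}|^2\le|m-\delta_j|^2-2c_j\langle g_j,m-\delta_j\rangle+c_j^2\le|m-\delta_j|^2-c_j^2 .$$
Hence $\sum_jc_j^2\le|m|^2$, and we conclude as in Step 2.

*Step 5: proof of (c).* For the class $y=+1$, run Step 2 with radius $\epsilon/2$, applying Lemma 6 to the shifted model $w\mapsto F_j(w-\delta_j)$. Attack with $x'=x-2\delta_j$. When the calls succeed, the lemma gives
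$$\Pr\big(F_j(m-2\delta_j+z)=1\big)\le\Pr\big(F_j(-m+z)=1\big)+2\Phi(c_j)-1+8\zeta ,$$
and Step 2 gives $\sum_jc_j^2\le T+o(1)$.

The left side is the attacked accuracy on class $+1$. The first term on the right is the clean error on class $-1$. Treat $y=-1$ symmetrically, using the models $w\mapsto-F_j(-w)$. Average over both classes and over $j$, and use $2\Phi(c)-1\le\sqrt{2/\pi}\,c$ with the Cauchy–Schwarz inequality. This gives
$$\bar a\le\bar\eta+\sqrt{2T/(\pi N)}+O(N\zeta)+o(1),$$
which proves (c).

Each attack calls Lemma 6 at most $2N$ times. Replacing $\zeta$ by a constant multiple of $\zeta/N$ gives the stated resource bounds. ∎

## D Proof of the Bounds for $k$ Surrogates (Theorem 4)

**Lower bound.** Apply the attack of Theorem 3 to the first $k+1$ models. It uses at most $k$ surrogates for each target. By concavity of $\Phi$ on $[0,\infty)$, the average accuracy is at most $\Phi(\sqrt{T/(k+1)})+\zeta+o(1)$ for every $\zeta>0$. Some target is at most this accurate.

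**Upper bound.** Let $B=\lfloor T/4\rfloor$ and $\ell=\lfloor B/(32k)\rfloor=\lfloor T/(128k)\rfloor$. We may assume $\ell\ge1$. Form $B$ disjoint blocks as in Lemma 7, each with $\Delta=4$. Each model independently picks $\ell$ distinct blocks at random and outputs the majority vote of their classifiers $\mathrm{sign}\langle v,\cdot\rangle$.

Fix a target and $k$ surrogates. Call a block *leaked* if a surrogate uses it. At most $k\ell\le B/32$ blocks are leaked. Condition on $\theta$, $Z$, the surrogates' selections, the leaked data and the perturbation $\delta$.

The scores $y\langle v,x+\delta\rangle$ of the other blocks are then independent Gaussians. Their mean and variance satisfy
$$\tau^2n'\langle\theta,y(x+\delta)\rangle\to4\qquad\text{and}\qquad\tau^4n'|x+\delta|^2\to4$$
in probability, uniformly over attacks. Since $\Phi(-2)<1/32$, with probability $1-o(1)$ each such block has conditional error probability at most $1/32$.

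Call a block *bad* if it is leaked or votes wrongly. The blocks are bad independently, with average probability at most $1/16$, and the target's selection is independent of these events. By Maclaurin's inequality, any $i$ specified positions in that selection are all bad with probability at most $16^{-i}$.

The target errs only if at least $\ell/2$ of its blocks are bad. By a union bound, its error is at most
$$2^\ell\,16^{-\ell/2}+o(1)=2^{-\ell}+o(1).$$
This bound does not depend on the choice of target or surrogates. ∎
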